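# Learning Rates for Top-k Error with Near-Gaussian Features: Optimality and Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

When classes overlap, classifiers are often judged by their top-$k$ error, and several losses have been designed for this measure. Lapin, Hein and Schiele observed that these losses gain little over softmax on real data. We determine how much can be gained in a basic model: a fixed number $m\ge3$ of classes, Gaussian features in dimension $d\ge 2m$, and labels from a well-conditioned linear softmax model at temperature $\tau\in[0,1]$. With $n\ge d$ examples, the minimax excess top-$k$ error is of order $\frac dn(\tau+\frac dn)^{k-1}$, and one softmax classifier attains it for all $k<m$. On noiseless data the rate is $(d/n)^k$. We then show that losses designed for the top-$k$ error, including the top-$k$ entropy and its truncation, can be polynomially worse. Consider linear classifiers with an unpenalized intercept, in fixed dimension. On a class-imbalanced version of the noiseless model, these losses give top-$k$ error $\Omega(1/n)$ for every choice of the regularization parameter, while softmax achieves $O(n^{-k})$.

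## 1. Introduction

With many similar classes, it is natural to allow a classifier $k$ guesses and to train it with a loss that reflects this allowance. Lapin, Hein and Schiele [1] studied several such losses. In their experiments softmax was competitive for all $k$ at once, and the specialized losses improved on it only slightly. Their truncated loss did very well on a synthetic problem but not on real data, and they left the reason open.

Calibration does not settle the comparison, since it concerns unlimited data. We compare learning rates instead, and ask two questions. Can any method have a better top-$k$ rate than softmax? Can a top-$k$ loss have a worse one?

In our model both answers come from the geometry of ties. A classifier within distance $\delta$ of the true scores misses the best label in $k$ guesses only where $k+1$ classes almost tie. That region has probability of order $\delta^k$. Softmax learns from all examples near a tie of *two* classes, and reaches $\delta\approx1/n$ on noiseless data. A loss that forgives mistakes among the first $k$ labels learns mainly from the much rarer ties of $k+1$ classes, and can stop at $\delta\approx n^{-1/k}$.

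**Related work.** Top-$k$ hinge losses were introduced in [2]. Calibration and surrogate regret bounds are studied in [3, 4, 5]. Yang and Koyejo [3] show that linear softmax can be inconsistent on data that are only top-$k$ separable, where their nonconvex hinge loss is consistent. Our separation goes in the opposite direction and concerns rates.

Without assumptions on the features, the optimal realizable rate of list learning is of order $1/n$ for every list size [6, 7]. Mistake bounds that benefit from longer lists appear in [8].

The closest results concern two classes and Gaussian features. Long [9] proved the lower bound $d/n$ for noiseless halfspaces. Hsu and Mazumdar [10] determined, up to logarithms, how the sample complexity of logistic regression depends on temperature. Sharper results are in [11, 12]. Top-1 rates for multinomial models are given in [13]. We are not aware of earlier top-$k$ rates whose exponent grows with $k$, or of rate lower bounds for top-$k$ losses.

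We borrow three ideas. Small mass near a decision boundary turns an estimation error into a higher power of itself [14]. The likelihood can be localized by convexity, as in [11]. Its curvature can be bounded by the small-ball method [15].

| Loss | Formula | Order | Top-$k$ error |
|---|---|---|---|
| Softmax | $\log(1+\sum_l e^{a_l})$ | 1 | $O((d/n)^k)$ |
| Multiclass SVM | $(1+a_1)_+$ | 1 | $O((d/n)^k)$ |
| Top-$j$ hinge ($\beta$) | $\frac1j\sum_{l\le j}(1+a_l)_+$ | 1 | $O((d/n)^k)$ |
| Top-$j$ hinge ($\alpha$) | $(1+\frac1j\sum_{l\le j}a_l)_+$ | $j$ | $\Theta(n^{-k/j})$ |
| Top-$j$ entropy | Eq. (3) | $j$ | $\Theta(n^{-k/j})$ |
| Truncated top-$j$ entropy | $\log(1+\sum_{l\ge j}e^{a_l})$ | $j$ | $\Theta(n^{-k/j})$ |
| Calibrated hinge [3] | $(1+f_{[j+1]}-f_y)_+$ | $j$ | $\Theta(n^{-k/j})$ |

*Table 1. Expected error on noiseless regular data (Definition 1). Here $a_1\ge\dots\ge a_{m-1}$ are the differences $f_l-f_y$, $l\ne y$. The first three rates hold for every regularization parameter $0<\lambda\le(d/n)^3$. The others assume fixed $d$, $j\le m-2$, and $\lambda$ a small constant times $n^{-(j+2)/j}$.*

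**Contributions.** We treat the number of classes and the conditioning of the true scores as constants.

- In the Gaussian softmax model, no method improves on the worst-case excess top-$k$ error of softmax by more than a constant factor, for any $k<m$ and $\tau\le1$ (Propositions 3 and 4).
- We assign each loss in Table 1 an *order* $j$. Under the conditions of the table, the top-$k$ learning exponent is exactly $k/j$ (Propositions 2 and 5).
- For each loss of order $k\ge2$, we construct a distribution on which no choice of regularization brings its top-$k$ rate below $1/n$, while softmax has rate $n^{-k}$ (Proposition 6).

## 2. Loss Functions and Ties

There are $m\ge3$ classes and $n\ge d\ge m$. Throughout, $1\le j,k<m$, and $v_{[i]}$ is the $i$-th largest entry of $v$. Classifiers are affine maps $f(x)=W^\top x+w_0\in\mathbb R^m$. With $a_l$ as in Table 1, define the margins
$$\nu_j(y,f)=-a_j,\qquad \mu_j(y,f)=-\tfrac1j(a_1+\dots+a_j)\le\nu_j(y,f).$$
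The top-$k$ error is $\operatorname{err}_k(f)=P(\nu_k(y,f(x))\le0)$, so ties count as errors. The *excess* error $\mathcal E_k(f)$ is $\operatorname{err}_k(f)$ minus the Bayes top-$k$ error.

Given an i.i.d. sample and $\lambda>0$, the training objective is
$$J(f)=\hat L(f)+\lambda\|W\|_F^2,\qquad \hat L(f)=\tfrac1n\textstyle\sum_i L(y_i,f(x_i)).$$
This is the objective of [1] with an unpenalized intercept. Since $L$ may be nonconvex, we call $f$ a **solution** if $J(f)\le2\inf J$.

### 2.1. Regular Distributions

Let $\varphi$ denote the standard Gaussian density and measure on $\mathbb R^d$, and let $V=\{v\in\mathbb R^m:\sum_a v_a=0\}$. Fix $\kappa\ge m$. The *true scores* are $u(x)=W_*^\top x\in V$, where
$$\|v\|/\kappa\le\|W_*v\|\le\kappa\|v\|\qquad(v\in V).$$
Put $y^*(x)=\arg\max_a u_a$, $\Delta_y=u_{[1]}-u_y$ and $G_k=u_{[1]}-u_{[k+1]}$.

**Definition 1.** A distribution $P$ with joint density $q$ is **regular** at temperature $\tau\in[0,1]$ if, for some such $W_*$,
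$$q(x,y)\le\kappa\,\varphi(x)e^{-\Delta_y/\tau},\qquad q(x,y^*(x))\ge\varphi(x)/\kappa .$$
It is a **softmax model** if $x\sim\varphi$ and the label probabilities are $p_y(x)\propto e^{u_y/\tau}$. For $\tau=0$, read $e^{-\Delta/\tau}$ as the indicator of $\Delta=0$, so that $y=y^*(x)$.

Softmax models are regular. Positive constants $c,C$ depend only on $m$, $\kappa$ and the constant $A$ of Definition 2, unless we say otherwise.

We use coordinates $x=(u,z)$, where $z$ is the component of $x$ orthogonal to the columns of $W_*$. Under $\varphi$, the vector $z$ is standard Gaussian and independent of $u$. The density of $u$ on $V$ is at most $Ce^{-c\|u\|^2}$ and is bounded below on bounded sets.

### 2.2. The Order of a Loss

**Definition 2.** A loss has **order $j$** if, for some $A\ge1$ and for either $\psi(t)=\log(1+e^{-t})$ or $\psi(t)=(1-t)_+$,
$$A^{-1}\min\{1,\psi(\nu_j)\}^2\le L(y,f)\le A\,\psi(\mu_j). \tag{1}$$

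In both cases,
$$L\ge c\ \text{ if }\nu_j\le\tfrac12,\qquad \psi(t)\le\min\{e^{-t},1+|t|\},\qquad e^{\psi(t)}\le1+e^{1-t}. \tag{2}$$

If every class occurs in the sample, then $\inf J>0$ by (2), so solutions exist. Softmax then also has an exact minimizer. A class is missing with probability at most $me^{-cn}$. This is negligible in our upper bounds, so any output is allowed in that case.

The top-$j$ entropy of [1] is
$$\max\Big\{\langle a,v\rangle-\langle v,\log v\rangle-(1-s)\log(1-s)\ :\ s=\textstyle\sum_l v_l\le1,\ 0\le v_l\le s/j\Big\}. \tag{3}$$

**Proposition 1.** *The losses in Table 1 have the stated orders. The smoothing of [1] preserves the orders of the convex hinge losses.*

*Proof.* The truncated entropy lies between $\log(1+e^{-\nu_j})$ and $\log(1+me^{-\nu_j})$. Since $\log(1+mt)\le m\log(1+t)$, it has order $j$. Softmax is the case $j=1$.

In (3), we have $\langle a,v\rangle\le-s\mu_j$, with equality when $v$ is uniform on the first $j$ coordinates. Also $-s\log s\le-\langle v,\log v\rangle\le s\log(m/s)$. Maximizing over $s$ places the loss between $\log(1+e^{-\mu_j})$ and $\log(1+me^{-\mu_j})$.

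The $\beta$ hinge lies between $(1-\nu_1)_+/j$ and $(1-\nu_1)_+$. The $\alpha$ hinge equals $(1-\mu_j)_+$. The calibrated hinge equals $(1-\nu_j)_+$ if $\nu_j\ge0$, and lies in $[1,1-\nu_j]$ otherwise.

A smoothed hinge is $L_\gamma=\max_v\{\langle a+\mathbf 1,v\rangle-\frac\gamma2\|v\|^2\}$, where $v$ ranges over a convex subset of the unit ball containing $0$. Clearly $L_\gamma\le L_0$. Scaling a maximizer for $L_0$ by $\min\{1,L_0\}/(1+\gamma)$ gives $L_\gamma\ge\min\{1,L_0\}^2/(2+2\gamma)$. ∎

Our $\alpha$ hinge omits the true label from the sorted list, as does the dual update in [1]. The primal formula there retains a zero for that label. For $j\ge2$, that variant lies between $\frac{j-1}j(1-\mu_{j-1})_+$ and $(1-\mu_{j-1})_+$, so our results apply to it with order $j-1$.

### 2.3. The Probability of Ties

The consecutive gaps $g_i=u_{[i]}-u_{[i+1]}$ are linear coordinates on each of the $m!$ cones where the ordering of $u$ is fixed. Under $\varphi$, the vector $(g_1,\dots,g_k)$ therefore has a bounded density, which is bounded below on bounded parts of the positive orthant. Since $G_k=g_1+\dots+g_k$,
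$$\mathbb E_\varphi e^{-G_k/t}\le Ct^k,\qquad c\min\{1,t\}^k\le\varphi(G_k\le t)\le Ct^k. \tag{4}$$

**Lemma 1.** *Let $M=G_j/j-2\Delta_y$. For every set $T$ of $j$ labels other than $y$, we have $u_y-\frac1j\sum_{a\in T}u_a\ge M$. In particular, $\mu_j(y,u)\ge M$. For regular $P$,*
$$\mathbb E\,e^{-M/t}\le Ct^j\quad(t\ge2\tau,\ t>0),\qquad P(M\le t)\le C(t+\tau)^j\quad(t\ge0).$$

*Proof.* The difference equals $\frac1j\sum_T\Delta_a-\Delta_y$, and some label in $T\cup\{y\}$ has $\Delta\ge G_j$. Whether this label is $y$ or lies in $T$, the first claim follows. For $t\ge2\tau$, regularity gives $\mathbb E e^{-M/t}\le\kappa m\,\mathbb E_\varphi e^{-G_j/(jt)}$, and (4) applies. Markov's inequality at scale $t+2\tau$ gives the last bound. ∎

For an affine map $\xi$, let $\|\xi\|=\max_{a,b}(\mathbb E_\varphi(\xi_a-\xi_b)^2)^{1/2}$. We call $f$ **$\delta$-aligned** if $f=\theta(u+\xi)$ with $\theta>0$ and $\|\xi\|\le\delta$.

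**Lemma 2.** *If $P$ is regular and $f$ is $\delta$-aligned, then $\operatorname{err}_k(f)\le C(\delta+\tau)^k$. If moreover $P$ is a softmax model, $\tau>0$ and $\delta\le\tau/\kappa$, then $\mathcal E_k(f)\le C\delta^2\tau^{k-2}$.*

*Proof.* Let $\Xi=\max_{a,b}|\xi_a(x)-\xi_b(x)|$. Then $\Xi\le C\delta(1+\|u\|+Z)$, where $Z=Z(z)$ is a sum of at most $m^2$ absolute values of centered Gaussians of variance at most one. Split the space into shells $i\le1+\|u\|+Z<i+1$. On shell $i$ we have $\Xi\le C\delta i$. By independence of $u$ and $z$, this shell contributes at most $Ce^{-ci^2}$ to the density of $(g_1,\dots,g_k)$.

An error requires $k$ labels $a\ne y$ with $u_a\ge u_y-\Xi$, and hence $\Delta_y\ge G_k-\Xi$. Thus
$$\operatorname{err}_k(f)\le\kappa m\,\mathbb E_\varphi e^{-(G_k-\Xi)_+/\tau}\le C\sum_i e^{-ci^2}(\delta i+\tau)^k .$$

For the second claim, $\delta\le1/\kappa$ ensures that $f$ has no ties almost surely. Pair each label $a$ missing from its top-$k$ set with a label $b$ wrongly included. Then $g_k\le u_a-u_b\le\Xi$ and $\Delta_b\ge G_k$. The pair contributes
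$$p_a-p_b\le e^{-G_k/\tau}(\Xi/\tau)e^{\Xi/\tau}$$
to the conditional excess. Integration over $g_k\le C\delta i$ and $g_1,\dots,g_{k-1}\ge0$ gives
$$\mathcal E_k(f)\le C\sum_i e^{-ci^2}\,\tau^{k-1}(\delta i)(\delta i/\tau)e^{Ci}\le C\delta^2\tau^{k-2}.\qquad∎$$

In a softmax model, $k+1$ labels have probability at least $1/(em)$ wherever $G_k\le\tau$. By (4) and Lemma 2, the Bayes top-$k$ error is therefore of order $\tau^k$.

### 2.4. Recovering the Scores from Ties

**Lemma 3.** *Consider a class of events of VC dimension $O(d)$, all contained in one event of probability at most $p$. Let $0<s\le p$ and $ns\ge Cd\log(ep/s)$. With probability at least $1-2e^{-cns}$, every event of the class with probability at least $s$ contains at least $ns/4$ examples.*

*Proof.* We use the following consequence of the relative VC bound [16]. For VC dimension $D$, a sample of size at least $C\eta^{-1}(D\log(e/\eta)+t)$ gives every event of probability at least $\eta$ an empirical frequency of at least $\eta/2$, except with probability $e^{-t}$.

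Let $p'$ be the probability of the containing event. We may assume $p'\ge s$. This event receives at least $np'/2$ examples, except with probability $e^{-np'/8}$. Apply the bound to these examples with $\eta=s/p'$. ∎

All classes used below are Boolean combinations of boundedly many halfspaces and fixed sets, so they have VC dimension $O(d)$.

For a set $S$ of $j+1$ labels, define a random **base point** $x_S=(v,z)$ as follows. The vector $z$ is standard Gaussian. The vector $v\in V$ has a common value $v_S$ on $S$, and the differences $v_S-v_l$, $l\notin S$, are independent and uniform on $[1,2]$.

Let $H_S$ be the $j$-dimensional space of vectors in $V$ supported on $S$. For $h\in H_S$ with $\|h\|\le\frac12$, the point $x_S+h:=(v+h,z)$ has $y^*=\arg\max_{a\in S}h_a$ and $G_j\le2\|h\|$. For sets $Q(x_S)$ of such vectors $h$, the lower density bounds give
$$P\big(y=y^*(x),\ x=x_S+h\text{ for some }x_S\text{ and }h\in Q(x_S)\big)\ge c\,\mathbb E\operatorname{vol}_jQ(x_S). \tag{5}$$
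An affine function $\ell$ of independent uniform and Gaussian variables satisfies $\mathbb E\ell^4\le3(\mathbb E\ell^2)^2$. The Paley–Zygmund inequality yields
$$\Pr(\ell^2\ge\tfrac14\mathbb E\ell^2)\ge\tfrac3{16}. \tag{6}$$

**Lemma 4.** *Let $j\le m-2$. Suppose that $\mathbb E(f_a(x_S)-f_b(x_S))^2\le r^2$ for all $S$ and all $a,b\in S$. Then $\|f-\theta u\|\le Cr$, where $\theta$ is the derivative of $f_1-f_2$ in the $u$-direction $(e_1-e_2)/2$.*

*Proof.* Write $f_a-f_b=\langle\alpha^{ab},u\rangle+\langle w,z\rangle+t$ with $\alpha^{ab}\in V$. At $x_S$, the first term is $-\sum_{l\notin S}\alpha^{ab}_l(v_S-v_l)$. The bounds on the variance and the mean show that $\|w\|$, $t$ and all $\alpha^{ab}_l$ with $l\notin S$ are $O(r)$.

Since $j+1<m$, any $l\notin\{a,b\}$ can be left out of $S$. Hence $\alpha^{ab}=\theta_{ab}(e_a-e_b)+O(r)$, where $\theta_{ab}=\theta_{ba}=(\alpha^{ab}_a-\alpha^{ab}_b)/2$. Coordinate $a$ of the identity $\alpha^{ab}+\alpha^{bl}=\alpha^{al}$ gives $\theta_{ab}=\theta_{al}+O(r)$. So every $\theta_{ab}$ equals $\theta_{12}+O(r)$. ∎

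Define the **slope** of $f$ as $R=\kappa\max_{a,b}\|W(e_a-e_b)\|\le\sqrt2\,\kappa\|W\|_F$. All score differences, and hence $\nu_j$, are $R$-Lipschitz in $u$.

A small top-$j$ error alone does not imply alignment, because $j-1$ scores can be raised at no cost. The next lemma shows that a margin restores the implication.

**Lemma 5.** *Let $P$ be regular and $j\le m-2$. There are constants $c_1,r_0,C_1$ with the following property. Let $0<\sigma\le r\le r_0$ and $s=c_1r\sigma^{j-1}$, and suppose that $ns\ge Cd\log(e(r/\sigma)^{j-1})$. With probability at least $1-2e^{-cns}$, every $f$ that has $\nu_j\le R\sigma$ on fewer than $ns/4$ examples is $C_1r$-aligned.*

*Proof.* Let $E_f=\{G_j\le2r,\ \nu_j(y,f(x))\le R\sigma\}$. By (4) and Lemma 3, it suffices to show that $P(E_f)<s$ implies alignment.

If $R=0$, some label is ranked last everywhere, and (5) gives $P(E_f)\ge cr^j\ge s$ for small $c_1$. So we may rescale to $R=1$. Fix $S$ and put
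$$\omega=\max_{a\le m}f_a(x_S)-\min_{b\in S}f_b(x_S).$$

Suppose that $\omega>r$, and let $a,b$ attain it. Choose $a'\in S\setminus\{b\}$, taking $a'=a$ if $a\in S$. Let $h_0\in H_S$ be the unit vector with equal positive entries on $S'=S\setminus\{a'\}$. At $x_S+th_0$ with $0\le t\le r/2$, we still have $f_a>f_b$. The lowest-scoring label $y_t$ of $S'$ is therefore weakly outscored by $j$ labels, namely $a$ and the rest of $S'$. Its margin $\nu_j$ is at most zero.

Consider the ball of radius $\sigma/2$ around $th_0$ in $H_S$. On at least a $1/(j+1)$ fraction of it, $y^*=y_t$ and $\nu_j\le\sigma$. The values $t=0,\sigma,2\sigma,\dots$ give at least $r/(2\sigma)$ disjoint open balls. By (5),
$$P(E_f)\ge c\,r\sigma^{j-1}\Pr(\omega>r).$$
For small $c_1$, it follows that $\Pr(\omega>r)<3/16$ for every $S$.

By (6), $\mathbb E(f_a(x_S)-f_b(x_S))^2\le4r^2$ for all $a,b\in S$. Lemma 4 gives $\|f-\theta u\|\le Cr$. As $R=1$ and $r_0$ is small, $|\theta|\ge c$. If $\theta<0$, then for $l\notin S$ and $b\in S$, the difference $f_l(x_S)-f_b(x_S)$ is at least $|\theta|$ up to an error of second moment $O(r^2)$. This would give $\Pr(\omega>r)\ge1/2$. Hence $\theta\ge c$, and $f$ is $C_1r$-aligned. ∎

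## 3. Learning Rates

### 3.1. Upper Bound for Losses of Order j

**Proposition 2.** *Let $P$ be regular and let $L$ have order $j\le m-2$. Put $\rho=\tau+(d/n)^{1/j}$ and $\lambda=\Lambda\rho^{j+2}$, where $0<\Lambda\le1$. Any choice of solution $\hat f$ satisfies*
$$\big(\mathbb E\operatorname{err}_k(\hat f)^2\big)^{1/2}\le C_\Lambda\,\rho^k\qquad\text{for all }k<m.$$
*For $j=1$, the constant does not depend on $\Lambda$.*

*Proof.* Let $f^\circ=u/(2\rho)$. By (1), (2) and Lemma 1, $\mathbb E e^{L(y,f^\circ)/A}\le1+C\rho^j$. Since $n\rho^j\ge d$, Markov's inequality shows that, for all large $K$, we have $\hat L(f^\circ)\le K\rho^j$ except with probability $e^{-cK}$.

On this event, $J(\hat f)\le2J(f^\circ)\le4K\rho^j$. Therefore $R\le C\sqrt{K/\Lambda}/\rho$, and at most $CKn\rho^j$ examples have $\nu_j\le\frac12$.

Take $\sigma=c\rho\sqrt{\Lambda/K}$, so that $R\sigma\le\frac12$. Define $r$ by $r\sigma^{j-1}=C'K\rho^j$ with $C'$ large. Then
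$$\rho\le r\le CK(K/\Lambda)^{(j-1)/2}\rho .$$
In Lemma 5 we have $ns\ge c_1C'Kd$. Its sample size condition thus holds for $K\ge K_0(\Lambda)$, and $K_0$ does not depend on $\Lambda$ when $j=1$. Lemmas 5 and 2 give $\operatorname{err}_k(\hat f)\le Cr^k$, except with probability $3e^{-cK}$. If $r>r_0$, this bound is trivial. Integrating the tail over $K$ finishes the proof. ∎

### 3.2. Excess Error of the Softmax Loss

When $n\gg d/\tau$, the Bayes error dominates the preceding bound. For softmax we can also control the excess.

**Proposition 3.** *Let $P$ be a softmax model, and let $\hat f$ minimize the softmax objective with $0<\lambda\le(d/n)^3$. Then*
$$\mathbb E\,\mathcal E_k(\hat f)\le C\,\frac dn\Big(\tau+\frac dn\Big)^{k-1}\qquad\text{for all }k<m.$$

The classifier uses neither $k$ nor $\tau$.

*Proof.* Let $C_2$ be a large constant. If $\tau\le C_2d/n$, apply Proposition 2. Assume from now on that $\tau>C_2d/n$.

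We may take $\hat f$ to be $V$-valued. Let $f^*=u/\tau$. Write a $V$-valued affine perturbation as $D=tu/\tau+\xi$, with $\xi\perp u$ in $L^2(\varphi)$, and give it the Euclidean norm
$$N(D)=\big(t^2+\mathbb E_\varphi\|\xi(x)\|^2\big)^{1/2}.$$
If $N(D)\le\frac12$, then $f^*+D$ is $C\tau N(D)$-aligned.

*Gradient.* The derivative of the loss of one example at $f^*$ is the functional $X(D)=\langle p(x)-e_y,D(x)\rangle$. It has mean zero, and its dual norm satisfies
$$\|X\|^2\le\tau^{-2}\Big(\Delta_y-\sum_ap_a\Delta_a\Big)^2+\|p-e_y\|^2(1+\|x\|^2).$$
For $i\in\{2,4\}$, the bound $p_a\le e^{-\Delta_a/\tau}$ gives
$$\mathbb E[\|X\|^i\mid x]\le Ce^{-G_1/(2\tau)}(1+\|x\|^2)^{i/2}.$$
Since $\|x\|^2\le\kappa^2\|u\|^2+\|z\|^2$, we obtain $\mathbb E\|X\|^i\le C\tau d^{i/2}$.

The average of $n$ independent copies of $X$ has fourth moment at most $n^{-3}\mathbb E\|X\|^4+3n^{-2}(\mathbb E\|X\|^2)^2$. The gradient of the penalty has dual norm at most $C\lambda/\tau^2\le C\sqrt{\tau d/n}$. Thus the dual norm $\Gamma$ of $\nabla J(f^*)$ satisfies
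$$\mathbb E\Gamma^4\le C(\tau d/n)^2. \tag{7}$$

*Curvature.* Let $N(D)=1$. For $S=\{a,b\}$, evaluate $D_a-D_b$ at $x_S+s(e_a-e_b)/2$, with $s$ uniform on $[-\tau/2,\tau/2]$. Let $\eta^2$ be the largest second moment of this value over all pairs.

Lemma 4 with $j=1$ gives $\|D-\theta u\|\le C\eta$, and the variance in $s$ gives $|\theta|\tau\le C\eta$. Hence $1=N(D)\le C\eta$. By (5) and (6), the following event has probability at least $c\tau$: $G_1\le\tau$, and the two leading labels $a,b$ of $u$ satisfy $|D_a-D_b|\ge c$. By Lemma 3, this event contains at least $cn\tau$ examples for all such $D$ simultaneously, except with probability $2e^{-cn\tau}$.

At these examples $p_a,p_b\ge1/(em)$. For any perturbation $D$, put $w_l=D_l-\sum_ip_iD_i$. The remainder of the loss after its linear term is
$$\log\Big(1+\sum_lp_l(e^{w_l}-1-w_l)\Big).$$
It is always nonnegative, and at these examples it is at least $c\min\{1,|D_a-D_b|\}^2$. Rescaling $D$ gives
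$$J(f^*+D)-J(f^*)\ge c\tau N(D)^2-\Gamma N(D)\qquad\text{whenever }N(D)\le1 .$$

*Conclusion.* Suppose also that $\Gamma\le c'\tau$, with $c'$ small. Convexity gives $N(\hat f-f^*)\le C\Gamma/\tau$, so $\hat f$ is $C\Gamma$-aligned. By Lemma 2, its excess is at most $C\Gamma^2\tau^{k-2}$. By (7), this has expectation $O(\tau^{k-1}d/n)$.

The excluded events have probability $O((d/(n\tau))^2)$, again by (7). By Cauchy–Schwarz and Proposition 2, they contribute $O(\tau^k\cdot d/(n\tau))$. ∎

### 3.3. Lower Bound for All Methods

**Proposition 4.** *Let $n\ge d\ge2m$, $\tau\in[0,1]$ and $k<m$. Consider any rule, possibly randomized, that maps a sample and a test point to $k$ labels. There is a softmax model at temperature $\tau$ on which its expected excess top-$k$ error is at least $c\,\frac dn(\tau+\frac dn)^{k-1}$.*

*Proof.* Put $\delta=\eta\sqrt{\frac dn(\tau+\frac dn)}$, where $\eta$ is a small constant. Until the last step, other constants do not depend on $\eta$.

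Split $x=(x',z)\in\mathbb R^m\times\mathbb R^{d'}$, where $d'=d-m\ge d/2$. Draw $\Theta\in\mathbb R^{m\times d'}$ with independent standard Gaussian entries. Let the true scores, before centering, be
$$x'+\delta\,\Theta z/\sqrt{d'}=x'+s\zeta,\qquad s=\delta\|z\|/\sqrt{d'},\quad\zeta=\Theta\bar z,\quad\bar z=z/\|z\|.$$
In this proof, $G(v)=v_{[1]}-v_{[2]}$.

*One label carries little information.* We claim that
$$I(\Theta;y\mid x)\le C\delta^2/(\tau+\delta)\le C\eta\,d/n. \tag{8}$$
The second inequality follows from the choice of $\delta$.

For the first, suppose that $\delta\le\tau$. Let $p^t$ be the softmax distribution of $(x'+ts\zeta)/\tau$. The information is at most $\mathbb E\,\mathrm{KL}(p^1\|p^0)$, and
$$\mathrm{KL}(p^1\|p^0)=\int_0^1t\operatorname{Var}_{a\sim p^t}(s\zeta_a/\tau)\,dt\le\frac{Cs^2\|\zeta\|^2}{\tau^2}\int_0^1e^{-G(x'+ts\zeta)/\tau}dt.$$
For every fixed $v$, summing over pairs of labels shows that $\mathbb E_{x'}e^{-G(x'+v)/\tau}\le C\tau$. This gives the bound $C\delta^2/\tau$.

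Now suppose that $\delta>\tau$. Given $x$, the label differs from $\arg\max x'$ with probability
$$\pi\le me^{-G(x')^2/(16s^2)}+me^{-G(x')/(2\tau)}.$$
Its entropy is at most $C\sqrt\pi$, which has expectation at most $C(\delta+\tau)\le C\delta$. This proves (8).

*The sample says little about a new direction.* Let $\mathcal S$ be the sample together with the rule's randomness. By (8), $I(\Theta;\mathcal S)\le C\eta d$. For an orthonormal basis $(b_i)$ of $\mathbb R^{d'}$, the vectors $\Theta b_i$ are independent, so $\sum_iI(\Theta b_i;\mathcal S)\le I(\Theta;\mathcal S)$. Averaging over bases gives $I(\zeta;\mathcal S\mid\bar z)\le C\eta$ at the test point.

Since $\zeta$ is independent of $\bar z$, Pinsker's inequality shows that the law of $(\zeta,\mathcal S,\bar z)$ is within total variation $C\sqrt\eta$ of the law in which $\zeta$ is an independent standard Gaussian. The pair $(x',s)$ is independent of this triple.

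*Errors near a tie.* With probability at least $c\,\delta(\tau+\delta)^{k-1}$,
$$s\ge\delta/2,\qquad x'_1\ge\dots\ge x'_m,\qquad x'_1-x'_k\le\tau+\delta,\qquad x'_k-x'_{k+1}\le\delta .$$
Fix such $(x',s)$, and let $Q$ be the predicted set. There are $a\notin Q$ and $b\in Q$ with $a\le k+1$ and $x'_a\ge x'_b-\delta$. Indeed, take $(a,b)=(k+1,k)$ if $Q=\{1,\dots,k\}$, and otherwise take $a\le k<b$.

An independent Gaussian $\zeta$ satisfies $\zeta_a>4+\max_{l\ne a}\zeta_l$ with probability at least $c$. For small $\eta$, the actual $\zeta$ does so with probability at least $c/2$. In that case $\Delta_a\le\tau$ and $u_a-u_b\ge\delta$. Replacing $b$ by $a$ would gain
$$p_a-p_b\ge\frac{1-e^{-\delta/\tau}}{em}\ge\frac{\delta}{em(\tau+\delta)} .$$
The excess, averaged over $\Theta$, is therefore at least $c\,\delta^2(\tau+\delta)^{k-2}\ge c'\delta^m$.

The true scores meet the conditioning requirement of Section 2.1 whenever $\delta\|\Theta\|_F\le\sqrt{d'}$. By Markov's inequality, this fails with probability at most $C\delta^{2m}$. For small $\eta$, discarding that event removes at most half of the lower bound. Finally, fix $\eta$ and note that $\tau+\delta$ is of order $\tau+d/n$. ∎

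Adding the Bayes error shows that the minimax *total* error over regular distributions is of order $(\tau+d/n)^k$. By Proposition 2, every loss of order 1 attains it.

### 3.4. Lower Bound for Losses of Order j

From here on, constants may also depend on $d$. We begin with two observations.

Daniels' inequality [17, Ch. 9] states that an empirical distribution function $F_n$ satisfies $F_n\le10F$ everywhere with probability at least $0.9$. Apply it to the variable $M$ of Lemma 1. For a suitable $\rho_0=cn^{-1/j}$ and all $\tau\le\rho_0$, the increasingly ordered values in a sample of size at most $n$ satisfy
$$M_{(i)}\ge\rho_0\,i^{1/j}\quad\text{for all }i \tag{9}$$
with probability at least $0.9$. We will use the bound $\sum_{i\ge1}e^{-ti^{1/j}}\le j!\,t^{-j}$.

Next, let $f$ be a solution with slope $R$, and put $\beta=1/(4\kappa\|W_*\|_F)$. For any $w\in\mathbb R^m$, the penalty of $\beta Ru+w$ is at most a quarter of that of $f$. Hence, whatever $\lambda$ is,
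$$\hat L(f)\le2\hat L(\beta Ru+w),\quad\text{with strict inequality if }R>0. \tag{10}$$

**Lemma 6.** *Let $L$ have order $j$. Suppose that, for some $w\in\mathbb R^m$, $\rho>0$ and $B\ge1$, the numbers $t_i=\mu_j(y_i,u(x_i)+w)/\rho$ satisfy $t_i\ge1$ and $\sum_ie^{-t_i}\le B$. Then every solution with $R\rho\ge C\log(2B)$ has $\nu_j>cR\rho$ on all examples.*

*Proof.* For every $t\ge1$,
$$n\hat L\big(t(u+w)/\rho\big)\le A\sum_i\psi(t\,t_i)\le ABe^{1-t}. \tag{11}$$
Take $t=\beta R\rho$. If $\psi$ is the hinge, the sum vanishes, which contradicts (10). So no such solution exists. Otherwise, an example with $\nu_j\le t/4$ has loss at least $e^{-t/2}/(4A)$. This contradicts (10) and (11) once $t\ge C\log(2B)$. ∎

**Proposition 5.** *Let $L$ have order $j\le m-2$. There are $c_*>0$ and $n_0$, depending on $m,\kappa,A,d$, such that the following holds for $n\ge n_0$ and every regular $P$ with $\tau\le c_*n^{-1/j}$. With probability at least $c_*$, every solution $f$ for every $0<\lambda\le c_*n^{-(j+2)/j}$ satisfies*
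$$\operatorname{err}_k(f)\ge c_*\,n^{-k/j}\qquad\text{for all }k<m.$$

*Proof.* We show that a bounded number of examples can force the score of class $m$ below its correct value. Put $\rho=\rho_0/(2j)$. Constants $c_2\le1$, $K$ and $\eta$ will be chosen in this order.

*The event.* For each set $S\ni m$ of $j+1$ labels and each $y\in S\setminus\{m\}$, let $Q_{S,y}$ consist of the examples with label $y=y^*(x)$ and
$$\|x\|\le\eta,\qquad\Delta_a\le\eta\rho\ \ (a\in S),\qquad\Delta_l\ge\rho_0\ \ (l\notin S).$$
There are $N=O(1)$ such regions, and they are disjoint. For large $n$, each has probability at least $c(\eta)/n$. On all of them, $M<\rho_0$.

Require that one example lies in each region. Require also that the other $n-N$ examples satisfy (9) and the conclusion of Lemma 5 with $\sigma=c_2\rho$ and $r=K\rho$. For large $K$, the second requirement has probability at least $0.8$. By (9), different choices of the $N$ special indices give disjoint events. The whole event thus has probability at least $0.8\,(n-N)^N(c(\eta)/n)^N$, which is bounded below.

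*Every solution has a margin.* Take $w=-(\rho_0/2)e_m$ in Lemma 6. The ordinary examples have $\mu_j\ge M_{(i)}-\rho_0/2\ge\rho\,i^{1/j}$. At a special example, any $j$ competing labels include either $m$ or a label outside $S$, so $\mu_j\ge\rho$. The hypothesis of Lemma 6 therefore holds with $B=j!+N$.

By (11), every solution satisfies
$$J(f)\le2ABe^{1-t}/n+C\lambda t^2/\rho^2\qquad(t\ge1).$$
Choose $t$ large and then $c_*$ small. Then $nJ(f)$ is below the constant in (2), so $\nu_j>\frac12$ on all examples. Use this bound if $R\rho\le C\log(2B)$, and Lemma 6 otherwise. In both cases $\nu_j>c_2R\rho$ on all examples, for a constant $c_2$ that does not depend on $K$ or $\eta$.

*The margin displaces class $m$.* By Lemma 5, $f=\theta(u+\xi)$ with $\|\xi\|\le C_1K\rho$. For large $n$, the definition of $R$ gives $0<\theta\le R$. Choose $\eta$ with $(1+C_1K)\eta\le c_2/4$.

We always have $\nu_j(y,f)\le f_y-\min_{a\in S\setminus\{y\}}f_a$. The example in $Q_{S,y}$ therefore gives
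$$\xi_y(0)-\min_{a\in S\setminus\{y\}}\xi_a(0)\ge\tfrac34c_2\rho .$$
This holds for every $y\in S\setminus\{m\}$, so only $m$ can minimize $\xi(0)$ on $S$. Varying $S$, we conclude that $\xi_y(x)-\xi_m(x)\ge c_2\rho/2$ for all $y\ne m$ and $\|x\|\le\eta$.

Hence $f$ makes a top-$k$ error whenever $y=y^*(x)=m$, $\|x\|\le\eta$ and $\Delta_1,\dots,\Delta_k\le c_2\rho/4$. This event has probability at least $c\rho^k$. ∎

Together with Proposition 2, this proves the rates in Table 1.

## 4. Synthetic Example

Proposition 5 covers every noiseless regular distribution, but only weak regularization. We now give a distribution on which no value of $\lambda$ helps, even one selected using the true test error.

**Sampling.** Start from any regular distribution, such as the noiseless softmax model. Call the labels $1,\dots,j$ *frequent* and the others *rare*. Keep each example with a frequent label, and keep each other example with probability $\varepsilon$. Let $P_\varepsilon$ be the law of a kept example. It is regular with $\kappa$ replaced by $C/\varepsilon$.

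**Proposition 6.** *Let $L$ have order $j$, where $2\le j<m$. There are $\varepsilon,c_*>0$ and $n_0$, depending on $m,\kappa,A,d$, such that the following hold under $P_\varepsilon$.*

1. *Suppose that $n\ge n_0$ and $\tau\le c_*n^{-1/j}$. With probability at least $\frac12$, every solution for $L$, for every $\lambda>0$, has top-$j$ error at least $c_*/n$.*
2. *Softmax with $0<\lambda\le(d/n)^3$ has expected top-$j$ error $O((\tau+1/n)^j)$.*

*Proof.* The second claim is Proposition 2. In proving the first, we keep $c$ and $C$ independent of $\varepsilon$.

The upper density bound of Definition 1 holds for $P_\varepsilon$ up to a constant, with an extra factor $\varepsilon$ for rare labels. Inequality (5) holds for frequent labels, and holds with an extra factor $\varepsilon$ for rare ones.

Apply Daniels' inequality to the two groups separately, and Markov's inequality to the number of rare examples. With probability at least $0.7$:

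- the frequent examples satisfy (9);
- the rare examples satisfy (9) with $\rho_1=\varepsilon^{-1/j}\rho_0$ in place of $\rho_0$;
- there are at most $C\varepsilon n$ rare examples.

Let $\chi\in\mathbb R^m$ be the indicator of the frequent labels. Any $j$ competitors of a frequent label include a rare one. For $\theta,t\ge0$, Lemma 1 thus gives
$$\mu_j(y,\theta u+t\chi)\ge\begin{cases}\theta M+t/j,&y\text{ frequent},\\ \theta M-t,&y\text{ rare}.\end{cases} \tag{12}$$

*Few examples have a small margin.* Put $\rho=\rho_1/(2j)$ and $T=\log^2(1/\varepsilon)$. We claim that for every solution there is a power of two $r\in[c\rho/T,\frac12]$ with
$$\#\{i:\nu_j(y_i,f(x_i))\le Rr\}\le C\varepsilon T^{j+1}\,nr^j. \tag{13}$$

Suppose first that $R\rho>T$. By (12), Lemma 6 applies with $w=\rho_1\chi/2$ and $B=2j!/\varepsilon$, since $T\ge C\log(2B)$ for small $\varepsilon$. The count is then zero for some $r$ of order $\rho$.

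Suppose next that $R\rho\le T$. Use (10) with $w=T\chi$. By (12), the frequent examples contribute at most
$$Ae^{-T/j}\sum_ie^{-\beta R\rho_0i^{1/j}}\le C\varepsilon n\min\{1,R^{-j}\}$$
to $n\hat L(\beta Ru+w)$. The rare examples contribute at most $C\varepsilon nT$. If $R>0$, they also contribute at most
$$A\int_0^\infty\psi(\beta R\rho_1t^{1/j}-T)\,dt\le CT^{j+1}(R\rho_1)^{-j}\le C\varepsilon T^{j+1}nR^{-j}.$$
Let $r$ be the largest power of two not exceeding $\frac12\min\{1,1/R\}$. Then (13) follows from (2).

*The rare classes pay for this margin.* Let $S=\{1,\dots,j,m\}$. Call $x_S$ *bad* if some frequent label has $\nu_j\le Rr/2$ there. If at least half of the base points are bad, then (5), applied with $\|h\|\le r/2$, gives
$$P_\varepsilon(G_j\le2r,\ \nu_j\le Rr)\ge c_3r^j,$$
where $c_3$ does not depend on $\varepsilon$.

Apply Lemma 3 with $s=c_3r^j$ and $p=Cr^j$ at every power of two in the range of (13). There $nr^j\ge c/(\varepsilon T^j)$, which tends to infinity as $\varepsilon\to0$. For small $\varepsilon$, the lemma therefore applies, and its failure probabilities sum to at most $0.1$. Outside these failures, the displayed event would contain at least $c_3nr^j/4$ examples. This contradicts (13), since $\varepsilon T^{j+1}\to0$.

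So at least half of the base points are not bad. At each of them, apply the margin bound to the lowest-scoring frequent label. It shows that all $j$ frequent labels outscore label $m$ by more than $Rr/2$. They still outscore it at $x_S+h$ for $\|h\|\le r/2$, and $y^*=m$ on a $1/(j+1)$ fraction of that ball. By (5),
$$\operatorname{err}_j(f)\ge c\,\varepsilon r^j\ge\frac{c}{T^j\,n}.\qquad∎$$

The separation persists with ambiguous labels. If we start from a softmax model with small $\tau>0$, the Bayes top-$j$ error of $P_\varepsilon$ is of order $\tau^j$. Softmax comes within a constant factor of it with $O(1/\tau)$ examples. A loss of order $j$ needs $\Omega(\tau^{-j})$ examples.

## 5. Conclusion

In the well-conditioned Gaussian softmax model with a fixed number of classes, one softmax classifier is minimax optimal up to constants for every top-$k$ error. Losses that forgive mistakes among the leading labels can be polynomially worse on the very measure they target. The two top-$k$ hinge losses also differ: the looser $\beta$ version has the optimal noiseless rate, while the tighter $\alpha$ version of Table 1 need not.

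Our constants depend on the number of classes, and our model assumes that the best label is given by linear scores. When that assumption fails, top-$k$ losses can win, as in the examples of [1, 3]. The results thus identify one mechanism that may limit the gains reported in [1], but they do not show that it operates on those datasets. The dependence on the number of classes remains open, as does the best rate of a fully tuned top-$k$ loss on balanced Gaussian data.

## References

[1] M. Lapin, M. Hein, B. Schiele. Loss functions for top-k error: analysis and insights. *CVPR*, 2016. arXiv:1512.00486.

[2] M. Lapin, M. Hein, B. Schiele. Top-k multiclass SVM. *NIPS*, 2015.

[3] F. Yang, S. Koyejo. On the consistency of top-k surrogate losses. *ICML*, 2020.

[4] J. Finocchiaro, R. Frongillo, E. Goodwill, A. Thilagar. Consistent polyhedral surrogates for top-k classification and variants. *ICML*, 2022.

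[5] A. Mao, M. Mohri, Y. Zhong. Top-k classification and cardinality-aware prediction. arXiv:2403.19625, 2024.

[6] M. Charikar, C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

[7] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[8] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. *COLT*, 2023.

[9] P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6(6), 1995.

[10] D. Hsu, A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.

[11] H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

[12] J. Chen, A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.

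[13] F. Abramovich, V. Grinshtein, T. Levy. Multiclass classification by sparse multinomial logistic regression. arXiv:2003.01951, 2020.

[14] J.-Y. Audibert, A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

[15] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), 2015.

[16] Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3), 2001.

[17] G. R. Shorack, J. A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.
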